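# RANDOMIZATION SPEEDS UP NONDEGENERATE STRONGLY MONOTONE VARIATIONAL INEQUALITIES WITH A POLYHEDRAL PART IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems whose diagonal subdifferential is the sum of a polyhedral subdifferential and a Lipschitz strongly monotone mapping, when only elements of the sum can be evaluated. We assume that the solution is nondegenerate, that the problem constants are known, and that the feasible set is a full-dimensional polytope or contains the solution in its interior. A projection algorithm with predetermined coefficients and one random vector is shown to converge linearly with high probability. For fixed condition numbers, its number of evaluations per digit of accuracy grows only logarithmically with the dimension, the number of breakpoints on a coordinate line, and the aspect ratio of the feasible set. In contrast, the deterministic complexity in high dimension is of exact order $\ln^2(1/\varepsilon)$. The gap persists for strongly convex minimization with function values: at accuracy $e^{-\sqrt n/10}$, on a class with fixed constants, $O(\sqrt n\ln n)$ randomized evaluations suffice, whereas deterministic algorithms need $\Omega(n)$.

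**Keywords.** Equilibrium problem; Linear convergence; Multivalued variational inequality; Oracle complexity; Randomized algorithm.

## 1. INTRODUCTION

Let $C\subset\mathbb R^n$ be a compact convex set with nonempty interior, let $\varphi:\mathbb R^n\to\mathbb R$ be a maximum of finitely many affine functions, and let $H:C\to\mathbb R^n$ be Lipschitz and strongly monotone. We are concerned with the equilibrium problem
$$\text{find }x^*\in C:\quad f(x^*,y):=\langle H(x^*),y-x^*\rangle+\varphi(y)-\varphi(x^*)\ge0\quad\forall y\in C.\tag{EP}$$
The diagonal subdifferential of $f$ is $F:=\partial\varphi+H$, so (EP) is the multivalued variational inequality
$$\text{find }x^*\in C:\quad 0\in F(x^*)+N_C(x^*),\tag{MVI}$$
where $N_C$ is the normal cone. An algorithm may project onto $C$ and call an oracle that returns an arbitrary element of $F(x)$. It has no separate access to $\varphi$ or $H$. In a Walras model with linear technology, this means that it observes the excess supply at the prices it announces.

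Muu and Quy [1] proved that the iteration $x^{k+1}=P_C(x^k-\alpha_kg^k)$, with any $g^k\in F(x^k)$, converges for bounded strongly monotone $F$ when $\alpha_k\to0$ and $\sum\alpha_k=\infty$. They also obtained a fast error bound when $F$ is Lipschitz near $x^*$. That hypothesis fails if $x^*$ lies on a kink of $\varphi$, as it can in their Walras model. The bound may then fail as well. For $F(x)=x+\partial|x|$ on $[-1,1]$ and selections with $|g^k|\ge1$, consecutive iterates eventually differ by at least $\alpha_k$, so the errors are not even summable. This leaves the question of whether cheap projection steps can give a linear rate on genuinely multivalued problems.

Without further structure, order $\varepsilon^{-2}$ calls are needed in high dimension to come within distance $\varepsilon$ of the solution, and the standard lower bounds are essentially unaffected by randomization [2, 3]. Cutting plane methods converge linearly, with a cost per digit that is polynomial in $n$ [4]. For minimization problems with an active manifold, Davis and Jiang [5] obtained a local dimension-free bound $O(\ln^3(1/\varepsilon))$; see also [6]. They allow curved manifolds and nonconvex functions, but use function values and more smoothness than we assume. Han and Lewis [7] and Zhang and Sra [8] obtained linear rates for piecewise smooth minimization. Their worst-case costs grow with the number of smooth regions, which can be exponential in $n$ even for a sum of $n$ absolute values.

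We show that, for nondegenerate problems, the answer depends on whether the algorithm may use randomness. Let $\kappa$ be the condition number of $H$, $M$ a bound on $F$, $\gamma$ the margin of nondegeneracy, $m$ the number of breakpoints of $\varphi$ on a coordinate line, and $\omega$ the aspect ratio of $C$ (see Definition 2.1). With known constants, and apart from a start-up cost independent of $\varepsilon$, we prove the following.

- A randomized projection algorithm reaches distance $\varepsilon$, with probability $1-\delta$, in
$$O\Big(\kappa\,(M/\gamma)^2\,\ln\frac{2nm\omega\kappa}{\delta}\,\ln\frac1\varepsilon\Big)$$
calls. It stores a constant number of vectors (Theorem 2.1).
- The deterministic complexity is $\Theta\big(\kappa(M/\gamma)^2\ln^2(1/\varepsilon)\big)$ when $\kappa\ge40$, $M\ge10\gamma$, $\varepsilon$ is small, and $n$ and $m$ are at least of this order (Theorems 2.2 and 3.1).
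- A nearly quadratic gap between the two persists for strongly convex minimization, even if the deterministic algorithm also receives function values (Corollary 3.1).

Randomization is known to help for finite sums accessed one term at a time [9] and for nonconvex nonsmooth problems [10]. We are not aware of an earlier gap of this size for a comparable convex class with a single exact first-order oracle.

Several tools are borrowed. We use the $\mathcal{VU}$ decomposition [11], geometric step sizes [12], and the extragradient method [13]. Cancelling the normal part of an average of subgradients is an idea of [5], and keeping a query point inside one smooth region is an idea of [7]. Our offset is updated like the control variate in [14], and the probability estimate is a form of the isolation lemma [15]. The lower bound builds on resisting oracles and chain constructions [2, 16]. The new ingredients are a random anchor, which allows one expensive cancellation to be reused over many iterations, and an adversary that prevents every deterministic algorithm from reusing one.

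Section 2 presents the algorithm and its analysis. Section 3 proves the lower bound, and Section 4 returns to the Walras model.

## 2. ALGORITHM AND ITS CONVERGENCE ANALYSIS

Write $B_r(x)$ for the closed ball, $T:=F+N_C$, and
$$V:=\operatorname{span}T(x^*),\quad U:=V^\perp,\quad u(x):=P_U(x-x^*),\quad v(x):=P_V(x-x^*).$$

**Definition 2.1.** Problem (MVI) is *regular* with positive constants $\mu,L,M,\gamma,\rho,m,\omega$ if

(A1) $H$ is $\mu$-strongly monotone and $L$-Lipschitz, and $\|g\|\le M$ for all $x\in C$, $g\in F(x)$;

(A2) $T(x^*)$ contains $\{w\in V:\|w\|\le\gamma\}$;

(A3) $\partial\varphi(x)\subset\partial\varphi(x^*)$ and $N_C(x)\subset N_C(x^*)$ for all $x\in C\cap B_\rho(x^*)$;

(A4) $\varphi$ has at most $m\ge1$ breakpoints on each line parallel to a coordinate axis, and $C$ contains a known axis-parallel cube $Q$ with edge $\operatorname{diam}(C)/\omega$.

Condition (A2) quantifies the usual nondegeneracy condition $0\in\operatorname{ri}T(x^*)$. The other conditions hold with some constants whenever $C$ is a polytope or $x^*\in\operatorname{int}C$. Decreasing $\gamma$ and $\rho$ if necessary, we assume that $\gamma\le M$ and $\rho\le\min\{\gamma/(8L),\operatorname{diam}C\}$.

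Set $\kappa:=L/\mu$ and $h(x):=H(x)-H(x^*)$. Strong monotonicity gives
$$\langle g,x-x^*\rangle\ge\mu\|x-x^*\|^2\qquad\forall x\in C,\ g\in F(x).\tag{2.1}$$

**Lemma 2.1.** *Let $x\in B_\rho(x^*)$.*

(i) *We have $u(P_Cx)=u(x)$ and $\|v(P_Cx)\|\le\|v(x)\|$. Moreover, $x^*+u(x)\in C$.*

(ii) *If $x\in C$ and $g\in F(x)$, then $P_Ug=P_Uh(x)$ and $\langle g,v(x)\rangle\ge\frac\gamma2\|v(x)\|$.*

*Proof.* (i) Since $0\in T(x^*)$, we have $N_C(x^*)\subset T(x^*)\subset V$. Also $\|P_Cx-x^*\|\le\|x-x^*\|$, so (A3) gives $x-P_Cx\in V$. The first two claims follow. Applying them to $x^*+u(x)$ gives the third.

(ii) By (A3), $b:=g-h(x)\in T(x^*)\subset V$. Monotonicity of $\partial\varphi+N_C$ gives $\langle b-w,x-x^*\rangle\ge0$ for all $w\in T(x^*)$. Hence $\langle b,v(x)\rangle\ge\gamma\|v(x)\|$ by (A2). Finally, $\|h(x)\|\le\gamma/8$. $\square$

Thus the *reduced mapping*
$$\Phi(u):=P_Uh(x^*+u),\qquad u\in U,\ \|u\|\le\rho,$$
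is well defined. It is $\mu$-strongly monotone and $L$-Lipschitz, and $\Phi(0)=0$. We shall run the extragradient method on $\Phi$ without knowing $U$.

The basic operation is a run of the projection method with geometric steps. Let $\nu:=\gamma/(2M)$ and $q:=\sqrt{1-\nu^2}$. For $D>0$ and $0<\theta\le\frac12$, define the *sweep* $S(x,D,\theta):=p^I$ by
$$p^0=P_Cx,\qquad p^{i+1}=P_C(p^i-\beta_ig^i),\qquad g^i\in F(p^i),\qquad\beta_i=\frac{\nu Dq^i}{M},$$
where $I:=\lceil2\nu^{-2}\ln(1/\theta)\rceil$. A sweep costs $O((M/\gamma)^2\ln(1/\theta))$ calls. Since $q^I\le\theta$ and $\nu^2/2\le1-q\le\nu^2$,
$$\frac D\gamma\le A:=\sum_{i<I}\beta_i\le\frac{4D}\gamma,\qquad M^2\sum_{i<I}\beta_i^2\le D^2.\tag{2.2}$$

**Lemma 2.2.** *Suppose that $\|v(x)\|\le D$ and $\|x-x^*\|^2+D^2\le R^2$, where $0<R\le\rho$. Then, for $0\le i\le I$,*
$$\|p^i-x^*\|\le R,\qquad\|v(p^i)\|\le q^iD,\qquad\|u(p^i)-u(x)\|\le4LRD/\gamma.$$

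*Proof.* By (2.1), $\|p^i-\beta_ig^i-x^*\|^2\le\|p^i-x^*\|^2+\beta_i^2M^2$. By (2.2), all points before and after projection therefore lie in $B_R(x^*)$. Lemma 2.1 gives
$$u(p^{i+1})=u(p^i)-\beta_iP_Uh(p^i),\tag{2.3}$$
which proves the third bound.

Put $D_i=q^iD$ and $s=\|v(p^i)\|$, and suppose that $s\le D_i$. Lemma 2.1 also gives
$$\|v(p^{i+1})\|^2\le s^2-2\nu^2D_is+\nu^2D_i^2.$$
The right side is convex in $s$, and is at most $q^2D_i^2$ at $s=0$ and at $s=D_i$. The second bound follows by induction. $\square$

We use two ways of evaluating $\Phi$ near a point $y\in C$, with a tolerance $\Delta>0$.

- The *long evaluation* takes two sweeps, $y'=S(y,\Delta,L\Delta/\gamma)$ and $y''=S(y',\Delta,L\Delta/\gamma)$. It returns $E(y,\Delta):=(y'-y'')/A$, where $A$ is the sum of the step sizes in one sweep.
- The *anchored evaluation* takes one call. Given a fixed anchor $z\in C$, it returns the oracle's answer $G(y,\Delta)$ at $y+\frac{\Delta}{2\rho}(z-y)$.

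**Algorithm 2.1.** Choose $\delta\in(0,1)$ and put
$$\sigma=\frac{\delta}{8m\omega n^{3/2}},\qquad\theta=\frac\sigma{600\kappa},\qquad r_0=\min\Big\{\frac\rho6,\frac{\gamma}{10^6\kappa^2L}\Big\},\qquad N_0=\Big\lceil\frac{4M^2}{\mu^2r_0^2}\Big\rceil,$$
$$r_k=\Big(1-\frac1{16\kappa}\Big)^kr_0,\qquad\Delta_k=\frac{r_k}{100\kappa},\qquad\Delta_k'=\frac{Lr_k^2}\gamma.$$

*Initial iteration.* From any point of $C$, make $N_0$ projection steps with step sizes $1/(\mu(i+2))$, $i=0,1,\dots$, and call the result $\hat x$. Set $x^0=S(\hat x,r_0/2,\theta)$. Draw $\zeta$ uniformly from $Q$ and set
$$z=x^0+\frac{\rho}{2\operatorname{diam}C}\,(\zeta-x^0).$$

*Iteration $k=0,1,\dots$*

Step 1: If $k\in\{0,1,2,4,8,\dots\}$, reset the offset $c$ by
$$\tilde y=S(x^k,\sigma\Delta_k,\Delta_k'/\Delta_k),\qquad c:=G(\tilde y,\Delta_k')-E(\tilde y,\Delta_k').$$

Step 2: Set $y:=x^k$ and perform the following pass twice:
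$$w:=x^k-\frac{G(y,\Delta_k)-c}{2L},\qquad y:=S(w,3r_k,\theta),\qquad c:=c+2L(y-w).$$
Then set $x^{k+1}:=y$.

Call the anchor *good* if $z\in C\cap B_\rho(x^*)$ and $\varphi$ is affine on $B_{2\sigma\rho}(z)$. In that case $c^*:=\nabla\varphi(z)+H(x^*)$ belongs to $V$ by (A3).

**Proposition 2.1.** *Let $y\in C$ satisfy $\|y-x^*\|+2\Delta\le\rho$, and put $\bar y=x^*+u(y)$.*

(i) *If $\|v(y)\|\le\Delta$, then $\|E(y,\Delta)-\Phi(u(y))\|\le3L\Delta$.*

(ii) *If the anchor is good and $\|v(y)\|\le\sigma\Delta$, then $\|G(y,\Delta)-c^*-h(\bar y)\|\le2L\Delta$.*

*Proof.* (i) Lemma 2.2 applies to both sweeps. Each changes the $U$-component by at most $4L\rho\Delta/\gamma\le\Delta/2$. So every point of the second sweep is within $2\Delta$ of $\bar y$. By (2.3), $P_UE$ is an average of $P_Uh$ over these points, whence $\|P_UE-\Phi(u(y))\|\le2L\Delta$.

Both $\|v(y')\|$ and $\|v(y'')\|$ are at most $L\Delta^2/\gamma$, and $A\ge\Delta/\gamma$. Hence $\|P_VE\|\le2L\Delta$. The two errors are orthogonal, and (i) follows.

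(ii) Put $a=\nabla\varphi(z)\in\partial\varphi(x^*)$. The set $Z=\{x:a\in\partial\varphi(x)\}$ is convex and contains $B_{2\sigma\rho}(z)$. It also contains $\bar y$. Indeed, take $a'\in\partial\varphi(\bar y)\subset\partial\varphi(x^*)$. Then $a-a'\in V$, so
$$\varphi(\bar y)-\varphi(x^*)=\langle a',u(y)\rangle=\langle a,u(y)\rangle.$$

With $t=\Delta/(2\rho)$, the query point is
$$p=(1-t)\bar y+t\Big(z+\frac{1-t}t\,v(y)\Big).$$
The point in parentheses is interior to $B_{2\sigma\rho}(z)$. Hence $p\in\operatorname{int}Z$ and $F(p)=\{c^*+h(p)\}$. Finally, $\|p-\bar y\|\le2\rho t+\|v(y)\|\le2\Delta$. $\square$

**Theorem 2.1.** *Let (MVI) be regular. With probability at least $1-\delta$, whatever elements the oracle selects, Algorithm 2.1 satisfies*
$$\|x^k-x^*\|\le2r_0\Big(1-\frac1{16\kappa}\Big)^k\qquad\forall k\ge0.\tag{2.4}$$
*For $0<\varepsilon\le r_0$, it then reaches distance $\varepsilon$ within*
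$$O\Big(N_0+\kappa\,(M/\gamma)^2\,\ln\frac{2nm\omega\kappa}\delta\,\ln\frac{2r_0}\varepsilon\Big)$$
*oracle calls and projections. The implied constant is absolute.*

*Proof.* *The initial iteration.* Let $a_i$ be the squared error after $i$ initial steps, multiplied by $\mu^2/M^2$. By (2.1),
$$a_0\le1,\qquad a_{i+1}\le\frac i{i+2}\,a_i+\frac1{(i+2)^2}.$$
Thus $a_i\le1/(i+1)$ and $\|\hat x-x^*\|\le r_0/2$. Lemma 2.2 gives $\|x^0-x^*\|\le r_0$ and $\|v(x^0)\|\le\sigma\Delta_0$.

Given $x^0$, the anchor is uniform in a cube of edge $\rho/(2\omega)$ contained in $C\cap B_\rho(x^*)$. Put $\tau=2\sigma\rho\sqrt n$. Fix a coordinate direction and condition on the other coordinates of $z$. The probability that the line through $z$ in this direction has a breakpoint within distance $\tau$ of $z$ is at most $4m\tau\omega/\rho=\delta/n$.

With probability at least $1-\delta$, therefore, $\varphi$ is affine on all $n$ coordinate segments of half-length $\tau$ centered at $z$. By convexity, $\varphi$ is then differentiable at $z$ and equals its tangent on the convex hull of these segments. This hull contains $B_{2\sigma\rho}(z)$, so the anchor is good. We work on this event from now on.

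*The invariant.* We show by induction that, before each pass in iteration $k$,
$$\|u(x^k)\|\le r_k,\qquad\|u(y)\|\le2r_k,\qquad\max\{\|v(x^k)\|,\|v(y)\|\}\le\sigma\Delta_k,\tag{2.5}$$
$$\|P_V(c-c^*)\|\le3Lr_k,\qquad\|P_Uc\|\le L\Delta_k.\tag{2.6}$$
This implies (2.4). Note that $\Delta_k'\le10^{-4}\Delta_k$.

If Step 1 is executed, Lemma 2.2 gives $\|\tilde y-x^*\|\le2r_k$ and $\|v(\tilde y)\|\le\sigma\Delta_k'$. By Proposition 2.1,
$$\|c-c^*-P_Vh(x^*+u(\tilde y))\|\le5L\Delta_k'.$$
Hence (2.6) holds after the reset, and in fact
$$\|P_Uc\|\le5L\Delta_k'.\tag{2.7}$$

*One pass.* Assume (2.5) and (2.6). Write $g=G(y,\Delta_k)$, and let $y^+,c^+$ be the updated values. Proposition 2.1(ii) gives $\|g-c^*\|\le2Lr_k+2L\Delta_k$ and
$$\Big\|u(w)-u(x^k)+\frac{\Phi(u(y))}{2L}\Big\|\le\frac32\Delta_k,\qquad\|u(w)\|\le3r_k,\qquad\|v(w)\|\le3r_k.\tag{2.8}$$
Lemma 2.2 with $R=6r_k$ yields
$$\|v(y^+)\|\le\tfrac12\sigma\Delta_k\le\sigma\Delta_{k+1},\qquad\|u(y^+)-u(w)\|\le72\Delta_k'.\tag{2.9}$$
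Consequently,
$$\Big\|u(y^+)-u(x^k)+\frac{\Phi(u(y))}{2L}\Big\|\le2\Delta_k.\tag{2.10}$$

Since $c^+=g+2L(y^+-x^k)$, we have
$$\|P_V(c^+-c^*)\|\le2Lr_k+6L\Delta_k\le3Lr_{k+1}.$$
By (2.9), we also have $\|P_U(c^+-c)\|\le144L\Delta_k'$.

Suppose that the next pass uses $c^+$ and belongs to iteration $l$, and let $j$ be the iteration of the last reset. Then $l\le2j$, so $r_j^2\le r_0r_l$. By (2.7),
$$\|P_Uc^+\|\le5L\Delta_j'+288L\sum_{i\ge j}\Delta_i'\le5000\kappa L\Delta_j'\le\frac{5000\kappa L^2r_0r_l}\gamma\le L\Delta_l.$$
Thus (2.6) is preserved.

*Two passes.* Put $u=u(x^k)$, $u'=u-\Phi(u)/(2L)$ and $u''=u-\Phi(u')/(2L)$. Then $\frac12\|u\|\le\|u'\|\le\frac32\|u\|$ and $\|u''-u'\|\le\frac12\|u-u'\|$. Therefore
$$\|u''\|^2=\|u\|^2-\frac1L\langle\Phi(u'),u'\rangle-\|u-u'\|^2+\|u''-u'\|^2\le\Big(1-\frac1{4\kappa}\Big)\|u\|^2.$$
By (2.10), the first pass ends with $\|u(y)-u'\|\le2\Delta_k$, so $\|u(y)\|\le2r_k$. The second ends with $\|u(x^{k+1})-u''\|\le3\Delta_k$. Hence
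$$\|u(x^{k+1})\|\le\Big(1-\frac1{8\kappa}\Big)r_k+3\Delta_k\le r_{k+1}.$$
Together with (2.9), this preserves (2.5).

*The cost.* It suffices to make $K=\lceil16\kappa\ln(2r_0/\varepsilon)\rceil$ iterations. Each pass, and the initial sweep, costs $O((M/\gamma)^2\ln(1/\theta))$ calls.

Put $\Lambda=\ln(\gamma/(Lr_0))$. A reset at iteration $k$ costs $O((M/\gamma)^2(\Lambda+k))$ calls. Resets occur only at zero and at powers of two, so the sum of $\Lambda+k$ over them is
$$O(\Lambda\ln(2K)+K)=O(\Lambda^2+K).$$
Since $(M/\gamma)^2\Lambda^2\le N_0$, the stated bound follows. $\square$

Paying for a long evaluation in every pass removes the randomness.

**Algorithm 2.2.** Run Algorithm 2.1 with $\sigma=1$. Omit the anchor, the offset and Step 1, and replace $G(y,\Delta_k)-c$ by $E(y,\Delta_k)$.

**Theorem 2.2.** *Under (A1)–(A3), Algorithm 2.2 satisfies (2.4). For $0<\varepsilon\le r_0$, it reaches distance $\varepsilon$ within $O\big(N_0+\kappa(M/\gamma)^2\ln^2(\gamma/(L\varepsilon))\big)$ calls.*

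*Proof.* Proposition 2.1(i) gives (2.8), and the proof of (2.5) is otherwise unchanged. Since $10^6\kappa^2\le\gamma/(Lr_k)$, iteration $k$ costs $O((M/\gamma)^2\ln(\gamma/(Lr_k)))$ calls. $\square$

**Remark 2.1.** The analysis assumes exact arithmetic, and the numerical constants have not been optimized. In a particular family of problems, $M/\gamma$ may itself grow with $n$. We do not claim that the randomized bound is optimal.

## 3. A LOWER BOUND FOR DETERMINISTIC ALGORITHMS

A deterministic algorithm chooses each query, and its output, as an arbitrary function of the earlier answers. It knows $C$ and all the constants. Its memory and computation are unrestricted.

We need the following embedding theorem.

**Lemma 3.1.** [17] *There is an absolute constant $c_0$ such that every $d$-dimensional Euclidean space contains at most $c_0d$ vectors $w_i$ with $\|v\|\le\sum_i|\langle w_i,v\rangle|\le2\|v\|$ for all $v$.*

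Put $c_1=\lceil c_0\rceil+1$.

**Theorem 3.1.** *Fix $\mu,L,M,\gamma$ with $\kappa\ge40$ and $M\ge10\gamma$. Let $\varepsilon>0$ be sufficiently small in terms of these constants, and put*
$$N_\varepsilon=\kappa\,(M/\gamma)^2\ln^2(1/\varepsilon).$$

(i) *For every $n\ge N_\varepsilon$, there is a ball $C\subset\mathbb R^n$ with the following property. Every deterministic algorithm making at most $10^{-4}N_\varepsilon$ calls has error greater than $\varepsilon$ on some regular problem on $C$ with the given constants and with*
$$\rho=\gamma/(8L),\qquad m=c_1n,\qquad\omega=\sqrt n.$$
*Moreover, $F$ is single-valued at all the query points.*

(ii) *If $N_\varepsilon$ is replaced by $N_\varepsilon/\kappa$, the same holds with $H=\nabla\mathcal H$ for a convex function $\mathcal H$, even when the oracle also returns the value of $\varphi+\mathcal H$.*

*Proof.* The mapping $H$ will be a chain that reveals one direction at a time, with geometrically decreasing strength. The function $\varphi$ will add a fresh direction to each answer. We shall see that the number of calls needed to isolate the $j$-th chain direction grows linearly with $j$.

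*Step 1: Parameters.* Rescale the variable and the mapping so that $M=10$, and hence $\gamma\le1$. In case (i) arrange that $L=2$, and in case (ii) that $\mu=1$. This changes $\varepsilon$ by a fixed factor. Take $C=B_2(0)$, and define
$$\text{(i)}\quad\lambda=1-4/\kappa,\quad s_j=\lambda^j/\sqrt\kappa;\qquad\qquad\text{(ii)}\quad\lambda=\tfrac12,\quad s_j=\lambda^j.$$
Let $J$ be the largest integer with $s_J>\varepsilon$, and put
$$N=\Big\lfloor\frac{J^2\ln(1/\lambda)}{10\gamma^2}\Big\rfloor,\qquad\eta=\frac\gamma{4N}.$$
As $\varepsilon\to0$, we have $\eta J\to0$ and
$$N\sim\frac{(M/\gamma)^2\ln^2(1/\varepsilon)}{1000\ln(1/\lambda)}.$$
In case (i), $4/\kappa\le\ln(1/\lambda)\le5/\kappa$. So in both cases, for small $\varepsilon$, the algorithm makes at most $N$ calls and $n\ge J+2N+2$.

Choose orthonormal vectors $e_1,\dots,e_J,d_0,\dots,d_N$, and let $W$ be their orthogonal complement. Put
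$$V_k=\operatorname{span}\{d_0,\dots,d_k\},\qquad V=V_N,\qquad x^*=\tfrac12d_0+\sum_js_je_j.$$
Then $\|x^*\|<1$. Write $\xi_j=\langle x,e_j\rangle$ and $v=P_V(x-x^*)$.

*Step 2: The Lipschitz part.* We take $H(x)=x-\Gamma(x)$, where $\Gamma$ has values in $W^\perp$, does not depend on $P_Wx$, and fixes $x^*$. It will satisfy $\|\Gamma\|\le2$ and the following three properties.

(C1) $P_V\Gamma(x)-\frac12d_0$ is a multiple of $v$ with norm at most $\eta$.

(C2) $|\langle\Gamma(x),e_j\rangle|\le2\lambda^j$ for all $j$.

(C3) If $j\ge1$, $|\xi_j|\le\eta\|v\|$, and $\xi_i=0$ for all $i>j$, then $\langle\Gamma(x),e_i\rangle=0$ for all $i>j$.

Write $[t]_s=\min\{\max\{t,0\},s\}$. In case (i), set
$$\Gamma(x)=\tfrac12d_0+s_1e_1+\lambda\sum_{j<J}\big[\xi_j-\eta\|v\|\big]_{s_j}\,e_{j+1}.$$
The listed properties are immediate. The Lipschitz constant of $\Gamma$ is at most $\lambda(1+\eta\sqrt J)\le1-2/\kappa$. So $H$ is $2$-Lipschitz and $(2/\kappa)$-strongly monotone, as required.

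In case (ii), put $z_j=\xi_j-s_j$ for $j\le J$ and $z_{J+1}=0$. Define
$$t_j(x)=z_{j+1}-z_j+\eta\Big(\sqrt{s_j^2+\|v\|^2}-s_j\Big),\qquad\chi_j(t)=\int_0^t[4\tau]_{s_j}\,d\tau,$$
$$\mathcal H(x)=\tfrac12\|x-x^*\|^2+\sum_j\chi_j(t_j(x)),\qquad\Gamma(x)=x-\nabla\mathcal H(x).$$
Each $t_j$ is convex, and each $\chi_j$ is convex and nondecreasing. Hence $\mathcal H$ is $1$-strongly convex, and $\nabla\mathcal H(x^*)=0$.

The map $(t_1,\dots,t_J)$ is $3$-Lipschitz, $\nabla t_j$ is $(\eta/s_j)$-Lipschitz, and $0\le\chi_j'\le s_j$. So $\nabla\mathcal H$ has Lipschitz constant at most $1+36+\eta J\le40$.

Property (C1) follows from $\sum s_j\le1$. With $\chi_j'$ evaluated at $t_j(x)$ and $\chi_0'=0$, we have
$$\langle\Gamma(x),e_j\rangle=s_j+\chi_j'-\chi_{j-1}'.$$
This gives (C2) and $\|\Gamma\|\le2$. Under the hypotheses of (C3), $t_i\ge s_i/4$ for all $i\ge j$, so $\chi_i'=s_i$ for these $i$. Since $s_{i-1}=2s_i$, (C3) follows.

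*Step 3: Restricting the queries.* For a query $x_k$ with answer $g_k$, write $a_k=g_k-x_k$. Our answers will have $a_k\in W^\perp$. We may assume that
$$x_k\in\operatorname{span}\{a_l:l<k\}+W,\tag{3.1}$$
and that the same holds for the output.

To see this, maintain a linear isometry $O$ from the span of the past queries and answers of our construction into the algorithm's space. If the algorithm's next point has a component orthogonal to the range of $O$, assign its direction to a new unit vector of $W$, orthogonal to those already used. The preimage of the point then satisfies (3.1). Compute the answer there, extend $O$ isometrically to it, and report its image.

There is enough room because $\dim W\ge N+1$. At the end, extend $O$ to an orthogonal map. The algorithm has then been run on $O\circ F\circ O^{-1}$, and all the properties verified below are invariant under this change.

*Step 4: The polyhedral part.* Put $v_k=P_V(x_k-x^*)$. We answer the query $x_k$ with $b_k+H(x_k)$, where $b_k\in V_k$ and $\langle b_k,d_k\rangle>0$. We maintain the invariant
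$$\langle b_l,v_l\rangle>2\gamma\|v_l\|,\qquad\langle b_l,v_l\rangle>\langle b_i,v_l\rangle\quad(i\ne l).\tag{3.2}$$

By (3.1), (C1) and induction, $v_k\in V_{k-1}$, $P_Va_k\in V_k$ and $\langle a_k,d_k\rangle>0$. Because of this triangular structure, a vector in $\operatorname{span}\{a_l:l<k\}+W$ that is orthogonal to $d_1,\dots,d_{k-1}$ lies in $W$. In particular $v_k\ne0$, since otherwise $x_k\in W$ and $v_k=-\frac12d_0$.

Likewise, suppose that $v_k=tv_i$ for some $i<k$. Then $P_V(x_k-tx_i)=\frac{1-t}2d_0$, which forces $x_k-tx_i\in W$ and $t=1$. We answer such a query with $x_k+a_i$. It adds nothing to (3.1), so we drop it from the numbering. The unit vectors $\hat v_k=v_k/\|v_k\|$ are then distinct.

For a small $\epsilon_k\in(0,\eta]$, define $b_k$ as follows.

(a) If $\langle b_i,v_k\rangle\le2\gamma\|v_k\|$ for all $i<k$, set $b_k=(2\gamma+\epsilon_k)\hat v_k+d_k$.

(b) Otherwise, choose $i<k$ maximizing $\langle b_i,v_k\rangle$, and set $b_k=b_i+\epsilon_k(\hat v_k-\hat v_i)+d_k/N$.

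In both cases (3.2) holds at $v_k$. For $l<k$, we have $d_k\perp v_l$. In case (b) with $l=i$, (3.2) persists because $\langle\hat v_k-\hat v_i,v_i\rangle<0$. In all other cases it persists for small $\epsilon_k$, because the earlier inequalities are strict. Summing at most $N-1$ increments of type (b) gives $\|b_k\|\le2\gamma+2+2N\eta\le5$.

After the last query, take the vectors $w_i$ of Lemma 3.1 for $V$, and define
$$\varphi(x)=\max\Big\{\gamma\sum_i|\langle w_i,v\rangle|,\ \max_k\langle b_k,v\rangle\Big\}.$$
By (3.2), $\partial\varphi(x_k)=\{b_k\}$ and $\varphi(x_k)=\langle b_k,v_k\rangle$. Thus all answers, including the function values in case (ii), are correct and could be computed when they were given.

The resulting problem is regular. Indeed, every element of $F$ on $C$ has norm at most $5+4\le M$. The set $T(x^*)=\partial\varphi(x^*)$ lies in $V$, and it contains the $\gamma$-ball of $V$ because $\varphi\ge\gamma\|v\|$. Condition (A3) holds because $\varphi$ is positively homogeneous in $v$ and $B_1(x^*)\subset\operatorname{int}C$. On any line, $\varphi$ has at most $c_0(N+1)+N\le c_1n$ breakpoints.

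*Step 5: The cost of one link.* Suppose that the output is within $\varepsilon<s_J$ of $x^*$. By (3.1), some $a_k$ has a nonzero component along $e_J$. Let $k_j$ be the first index $k$ for which $a_k$ has a nonzero component along some $e_i$ with $i\ge j$. Then $k_1\le\dots\le k_J\le N$.

Fix $j<J$, and put $\zeta_k=\langle e_j,a_k\rangle$. By (C2), $|\zeta_k|\le2\lambda^j$. By triangularity, there is a vector $y=\sum_{k\ge1}y_kd_k$ with
$$\langle y,a_k\rangle=\zeta_k\quad\text{for all }k,$$
and $y_k=0$ for $k<k_j$. Put $Y_k=(\sum_{l\le k}y_l^2)^{1/2}$.

In cases (a) and (b), respectively, (C1) gives
$$P_Va_k=d_k-\tfrac12d_0+p_k,\qquad P_V(a_k-a_i)=\frac{d_k+p_k}N,$$
where $p_k\in V_{k-1}$ and $\|p_k\|\le3\gamma$. Taking inner products with $y$, we obtain $|y_k|\le4N\lambda^j+3\gamma Y_{k-1}$. Hence
$$Y_k\le\sqrt{1+9\gamma^2}\,Y_{k-1}+4N\lambda^j,$$
and therefore
$$Y_{k-1}\le4N^2\lambda^j\exp\big(\tfrac92\gamma^2(k-k_j)\big)\qquad(k\ge k_j).\tag{3.3}$$

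Now take $k=k_{j+1}$. By (3.1), the query $x_k$ has $\xi_i=0$ for $i>j$. Moreover, $\xi_j=\langle y,x_k\rangle=\langle y,v_k\rangle$, since $y\perp x^*$. As $v_k\in V_{k-1}$, it follows that $|\xi_j|\le Y_{k-1}\|v_k\|$. The definition of $k_{j+1}$ and (C3) force $Y_{k-1}>\eta$. By (3.3),
$$\tfrac92\gamma^2(k_{j+1}-k_j)\ge j\ln(1/\lambda)-\ln(16N^3/\gamma).$$
Summing over $j<J$ gives
$$0.45\,J^2\ln(1/\lambda)\ge\tfrac92\gamma^2N\ge\tfrac12J(J-1)\ln(1/\lambda)-J\ln(16N^3/\gamma).$$
Since $\ln N=O(\ln J)$, this is false for small $\varepsilon$. $\square$

Theorems 2.2 and 3.1(i) match in $\kappa$, $M/\gamma$ and $\varepsilon$ as $\varepsilon\to0$. Since $F$ is single-valued at the queries, no rule for selecting $g\in F(x)$ avoids the lower bound. Returning the whole set $F(x)$ does not avoid it either.

**Corollary 3.1.** *Consider minimizing $\varphi+\mathcal H$ over $B_2(0)\subset\mathbb R^n$, where the associated problem (MVI) is regular with*
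$$\mu=1,\quad L=40,\quad M=10,\quad\gamma=1,\quad\rho=1/320,\quad m=c_1n,\quad\omega=\sqrt n.$$
*Let $\varepsilon=e^{-\sqrt n/10}$ with $n$ large. Algorithm 2.1 finds a point within $\varepsilon$ of the minimizer, with probability at least $1-1/n$, using $O(\sqrt n\ln n)$ subgradients. Every deterministic algorithm needs more than $10^{-4}n$ evaluations of the function and a subgradient in the worst case.*

*Proof.* Apply Theorem 2.1 with $\delta=1/n$, noting that $N_0$ is an absolute constant. Then apply Theorem 3.1(ii), in which $N_\varepsilon/\kappa=n$. $\square$

**Remark 3.1.** The lower bound concerns mappings $H$ that are only assumed Lipschitz and are observed only through the sum $\partial\varphi+H$. It makes no assertion about smoother mappings or separate oracles.

## 4. APPLICATION TO A WALRAS EQUILIBRIUM MODEL

Let the prices range over a box $\Omega=\prod_i[l_i,u_i]$ with $0<l_i<u_i$, and let the production set $X$ be a polytope. The supply at price $p$ is the set of maximizers of $p^Tx$ over $X$. It equals $\partial\varphi(p)$ for $\varphi(p)=\max_{x\in X}p^Tx$. Two choices of $H$ are of interest.

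- For Cobb–Douglas demand without quantity bounds, $H_i(p)=-w_i/p_i$ with $w_i>0$. Then $\mu=\min_iw_i/u_i^2$ and $L=\max_iw_i/l_i^2$.
- For the proximal subproblems solved in [1], $H(p)=(p-\bar p)/t$ with $t>0$. Then $\kappa=1$.

Here $m$ bounds the number of jumps in the supply of one good as its own price varies. If there are $K$ producers, each with at most $\ell$ extreme plans, we may take $m=K\ell$, although $X$ can have exponentially many vertices.

Only (A2) remains to be checked. It holds for almost every endowment vector.

**Proposition 4.1.** *Let $C$ be a polytope with nonempty interior. For Lebesgue almost every $e\in\mathbb R^n$, Problem (MVI) with $H+e$ in place of $H$ is regular with some constants.*

*Proof.* The mapping $\partial\varphi+N_C$ takes finitely many values on $C$, each a polyhedron. If it takes the same value $Z$ at $x$ and $x'$, monotonicity gives $\langle w-w',x-x'\rangle=0$ for all $w,w'\in Z$. Thus the points with value $Z$ lie in an affine subspace of dimension $n-\dim Z$. The relative boundary of $Z$ is empty or lies in finitely many affine subspaces of dimension $\dim Z-1$.

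If (A2) fails for every $\gamma$, then $-e=H(x)+w$, where $x$ is the solution and $w$ lies on the relative boundary of the corresponding $Z$. Such pairs $(x,w)$ lie in finitely many affine subspaces of dimension $n-1$. Their image under the Lipschitz map $(x,w)\mapsto H(x)+w$ has measure zero. $\square$

Consequently, for almost every endowment, and given valid problem constants, Algorithm 2.1 is a price adjustment process that converges linearly with probability at least $1-\delta$. It observes only the total excess supply, and producers may report any of their optimal plans. After the start-up phase, it announces on average
$$O\big(\kappa(M/\gamma)^2\ln(2nK\ell\omega\kappa/\delta)\big)$$
price vectors per digit of accuracy.
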